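\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
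\newcommand{\wick}[1]{{:}#1{:}}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\Cov}{Cov}

\title{A Wiener Criterion for Parameter Estimation of the Three-Dimensional Stochastic Allen--Cahn Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider the renormalized stochastic Allen--Cahn equation on the three-dimensional torus with space--time white noise (the dynamical $\Phi^4_3$ model), observed only on a compact space--time set $K$ at positive times. We determine exactly which sets reveal the nonlinearity. If an explicit series of capacities of $K$ converges, the law of the observation is equivalent to the Gaussian law of the linear equation, for every value of the cubic coefficient. If it diverges, quadratic and quartic variations recover the diffusivity and the cubic coefficient almost surely. The critical parabolic dimension is two.

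A single spatial point observed over a bounded time interval is a critical set, and its series diverges. From $N=2^J$ local time averages at that point we construct an asymptotically normal estimator of the cubic coefficient with rate $(\log N)^{-1/2}$. This rate is minimax optimal over every parameter interval $[0,\Lambda]$.
\end{abstract}

\section{Introduction}

We study parameter estimation for the three-dimensional stochastic Allen--Cahn equation
\begin{equation}\label{eq:AC}
\frac{\partial u}{\partial t}=\eps\Delta u+\alpha u-\lambda\,(u^{3}-\infty\cdot u)+\dot W,\qquad (t,x)\in[0,T]\times\T^3 .
\end{equation}
Here $\eps>0$ is the diffusivity, $\alpha\in\R$ and $\lambda\ge0$ describe the reaction, $\dot W$ is space--time white noise, and $\infty\cdot u$ stands for the renormalization recalled in Section~2. This equation, also called the dynamical $\Phi^4_3$ model, describes phase separation under thermal fluctuations in physical space. Local solutions were constructed in \cite{Hairer,CC} and global ones in \cite{MW,JP}.

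\medskip

Our starting point is the work of Chony Acosta, Olivera and Tudor \cite{COT} in dimension one. They observe the solution along a segment in space or in time, split it into a Gaussian part and a smoother nonlinear part, and estimate $\eps$ by showing that the nonlinear part does not affect the limits of the power variations; see also \cite{PT,CKP,HT}. In dimension one, Girsanov's theorem shows that no statistic can determine the reaction in finite time. The reaction has therefore been estimated under long time, small diffusivity or large domain asymptotics \cite{HT,GR,AG}. For linear equations, lower order coefficients are known to become identifiable as the dimension grows \cite{HR}.

\medskip

In dimension three, the whole field at a fixed time is singular with respect to the Gaussian free field. This goes back to Glimm \cite{Glimm} and was proved by Barashkov and Gubinelli \cite{BG} and by Hairer, Kusuoka and Nagoji \cite{HKN}. The restriction of the equilibrium field to a plane is singular as well \cite{AL,BGun}. These results concern flat sets at one time. To our knowledge, it was not known whether the record at a single point reveals the nonlinearity, nor whether there are sets carrying a nontrivial observation that do not.

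\medskip

We answer the question for every compact set $K\subset(0,T)\times\T^3$. Let $\cD_j$ be the dyadic cubes of spatial side $2^{-j}$ and duration $4^{-j}$, let $\capa$ be the capacity associated with the inverse of the parabolic distance, and set
\begin{equation}\label{eq:series}
\cI(K)=\sum_{j\ge0}2^{-j}\sum_{Q\in\cD_j}\capa(K\cap Q).
\end{equation}
The observation consists of the integrals of $u$ against measures on $K$ with bounded potential. We prove a dichotomy in the form of Wiener's test.
\begin{itemize}
\item If $\cI(K)<\infty$, then for all $\lambda\ge 0$ and $\alpha\in\R$ the law of the observation is \emph{equivalent} to a Gaussian law depending only on $\eps$ (Theorem~\ref{thm:equiv}).
\item If $\cI(K)=\infty$, then $(\eps,\lambda)$ is almost surely a function of the observation, and laws with different $(\eps,\lambda)$ are \emph{mutually singular} (Theorem~\ref{thm:ident}).
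\end{itemize}
No regularity of $K$ is assumed. Sets of upper parabolic box dimension less than two fall in the first case. Sets of positive two-dimensional parabolic Hausdorff measure fall in the second. At a fixed time the criterion describes the compact subsets of $\T^3$ on which the $\Phi^4_3$ measure is singular with respect to the free field (Remark~\ref{rem:initial}).

\medskip

The temporal scheme of \cite{COT}, namely $K=[A_1,A_2]\times\{x_0\}$, has parabolic dimension exactly two. Thus one sensor determines $\lambda$ in an arbitrarily short time. From $N=2^J$ local time averages we build an explicit estimator of $\lambda$, which does not use the values of $\eps$ and $\alpha$. It satisfies a central limit theorem with rate $(\log N)^{-1/2}$ (Theorem~\ref{thm:clt}), and no estimator has a better rate uniformly over $\lambda\in[0,\Lambda]$ (Theorem~\ref{thm:lower}).

\medskip

Two ideas come from earlier work. Detecting the nonlinearity through the mean of a fourth Hermite polynomial is the method of \cite{BG,HKN}. Replacing a drift by a more regular adapted one that leaves the observation unchanged is the time-shifted Girsanov method of \cite{MS,MRS}. Those papers observe the whole torus at one time. For a general set we construct the drift from capacitary cutoffs, and we select the test measures by an argument on the tree of dyadic cubes. Both constructions lead to the series \eqref{eq:series}. A control argument upgrades absolute continuity to equivalence.

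\medskip

Section~2 recalls the solution theory and defines the observation. Section~3 studies the nonlinear component on $K$ and proves equivalence. Section~4 constructs the estimators and proves the lower bound. The Gaussian computations are in the Appendix.

\section{Preliminaries}

Let $\T^3=(\R/\mathbb Z)^3$. For $z=(t,x)\in\R\times\T^3$ put $|z|=\max(|t|^{1/2},|x|)$, where $|x|$ is the sup-distance to the origin. Balls, dimensions and the H\"older spaces $C^\beta$ of space--time functions refer to this metric. A ball of radius $s$ has volume $\lesssim s^5$, and $\asymp s^5$ for bounded $s$. Implicit constants may depend on $K$ and $T$, and are uniform for $\eps$ in compact subsets of $(0,\infty)$. Unlabelled norms and scalar products are those of $L^2(\R\times\T^3)$.

Let $W$ be white noise on $\R\times\T^3$, with its natural filtration, and let $p_t$ be the periodic heat kernel. Define
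\[
\cL=\partial_t-\eps\Delta+1,\qquad G(t,x)=\mathbf 1_{t>0}\,e^{-t}p_{\eps t}(x),\qquad \check G(z)=G(-z).
\]
The stationary solution $X=G*\dot W$ of $\cL X=\dot W$ has covariance
\[
\Gamma(t,x)=G*\check G(t,x)=\frac12\int_{|t|}^\infty e^{-s}p_{\eps s}(x)\,ds .
\]
Note that $\cL\Gamma=\check G$. Both kernels are smooth away from the origin, and
\begin{equation}\label{eq:kernels}
|\partial_t^a\nabla^bG(z)|\lesssim|z|^{-3-2a-b},\qquad |\partial_t^a\nabla^b\Gamma(z)|\lesssim|z|^{-1-2a-b},\qquad \Gamma(z)\gtrsim|z|^{-1}\ \ (|z|\le3).
\end{equation}
Since $\int G(t,x)\,dx\le1$, the integral of $G$ over any ball of radius $s$ is at most $2s^2$.

Let $Y=G*\wick{X^3}$. This is a continuous, adapted, stationary field in the third Wiener chaos \cite{CC,MWX}, with covariance $6\,\Gamma*\Gamma^3$. For $\zeta=(\omega,k)\in\R\times\mathbb Z^3$ put $\langle\zeta\rangle=1+|\omega|^{1/2}+|k|$. Then
\begin{equation}\label{eq:Gammahat}
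\widehat\Gamma(\zeta)=\bigl(\omega^2+(1+4\pi^2\eps|k|^2)^2\bigr)^{-1}\asymp\langle\zeta\rangle^{-4}.
\end{equation}
We have $\langle\cdot\rangle^{-a}*\langle\cdot\rangle^{-b}\lesssim\langle\cdot\rangle^{5-a-b}$ for $a,b<5<a+b$. Applying this twice, we find that the spectral density $f_Y$ of $Y$ satisfies
\begin{equation}\label{eq:Yspec}
f_Y(\zeta)\lesssim\langle\zeta\rangle^{-6},\qquad\text{and hence}\qquad \E|Y(z)-Y(z')|^2\lesssim|z-z'| .
\end{equation}

\subsection{The solution}

A subscript $\delta$ denotes objects built from the noise mollified in space at scale $\delta$. Equation \eqref{eq:AC} means the limit as $\delta\to0$ of
\begin{equation}\label{eq:moll}
\cL u_\delta=(\alpha+1)u_\delta-\lambda u_\delta^3+(3\lambda a_\delta-3\lambda^2b_\delta)u_\delta+\dot W_\delta,\qquad u_\delta(0)=X_\delta(0),
\end{equation}
where $a_\delta,b_\delta$ are the usual renormalization constants, which do not depend on $\lambda$ or $\alpha$. Other initial conditions are treated in Remark~\ref{rem:initial}.

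Fix a compact set $K$ and $t_1>0$ such that $K\subset(3t_1,T)\times\T^3$. Put $\bS_1=[t_1,T]\times\T^3$ and $\bS_2=[2t_1,T]\times\T^3$. We write $\|\cdot\|_{3/4}$ for the norm of $C^{3/4}(\bS_2)$, and $\cX^\beta=C([t_1,T];B^\beta_{\infty,\infty}(\T^3))$. We use the following form of the construction of Jagannath and Perkowski \cite[Section~2, Theorems~2.1 and~3.1]{JP}.

\begin{proposition}\label{prop:JP}
The solutions of \eqref{eq:moll} converge in probability to a distribution $u$, and on $\bS_1$
\begin{equation}\label{eq:decomp}
u=X-\lambda Y+v,\qquad v=e^{-3\lambda\Psi}(R+\varphi),
\end{equation}
where $\Psi,R,\varphi$ are adapted and belong to $C^\beta(\bS_1)$ for every $\beta<1$. Moreover, the following holds for every small $\eta>0$.
\begin{enumerate}
\item[(i)] We have $\Psi\in\cX^{1-\eta}$ and $\varphi\in\cX^{3/2-\eta}$, and there are adapted $Z_0,Z_1,Z_2\in\cX^{-1/2-\eta}$ such that
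\begin{equation}\label{eq:phi}
\cL\varphi=\cN(\varphi):=-6\eps\lambda\nabla\Psi\cdot\nabla\varphi-\lambda e^{-6\lambda\Psi}\varphi^3+Z_2\varphi^2+Z_1\varphi+Z_0 .
\end{equation}
For any $Z_0$ of this regularity, \eqref{eq:phi} has a unique solution on $[t_1,T]$ with given $\varphi(t_1)$. It depends continuously on $\varphi(t_1)$ and on the coefficients, in $\cX^{3/2-\eta}$ and in $C^{3/4}(\bS_1)$.
\item[(ii)] The same identities hold for $\delta>0$, and all the fields converge in probability in these spaces. Adding to \eqref{eq:moll} a continuous forcing $c$ that vanishes before time $t_1$ amounts to replacing $Z_{0,\delta}$ by $Z_{0,\delta}+e^{3\lambda\Psi_\delta}c$.
\item[(iii)] The map $\lambda\mapsto v\in C^{3/4}(\bS_1)$ is continuous in probability on $[0,\infty)$.
\end{enumerate}
\end{proposition}

\begin{remark}
The paper \cite{JP} is written for $\eps=\lambda=1$ and $\alpha=-1$, so we record where the parameters enter. Drop the index $\delta$. Let $\Psi$ and $Y^\circ$ solve $\cL\Psi=\wick{X^2}$ and $\cL Y^\circ=\wick{X^3}$ with zero initial data. Put $\Theta=e^{3\lambda\Psi}$, $y=u-X$ and $V=\Theta(y+\lambda Y^\circ)$. The chain rule gives
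\begin{align*}
\cL V={}&\bigl[9\lambda^2(\eps|\nabla\Psi|^2-\tfrac b3)-3\lambda\Psi\bigr]V-6\lambda\bigl[\eps\nabla\Psi\cdot\nabla V-\lambda^2b\,\Theta Y^\circ\bigr]\\
&+3\lambda^2\Theta\bigl[Y^\circ\wick{X^2}-b(X+\lambda Y^\circ)\bigr]+\Theta\bigl[(\alpha+1)(X+y)-3\lambda Xy^2-\lambda y^3+c\bigr],
\end{align*}
which is \cite[(2.3)]{JP} with the constants inserted. Let $\cL R^\circ$ be the third term, with $R^\circ(0)=0$. Then $\varphi=V-R^\circ$ and $R=R^\circ+\lambda\Theta(Y-Y^\circ)$, and $Y-Y^\circ$ is smooth for $t>0$. No new singular product appears. The parameter $\lambda$ enters only through its powers and through $\Theta^{\pm1}$, and the equation is linear for $\lambda=0$. Hence the estimates of \cite{JP} apply unchanged, and (iii) is the continuous dependence in their fixed point argument. The H\"older regularity in time follows from the Schauder estimate for $\cL$.
\end{remark}

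\subsection{The observation}

For a measure $\mu\ge0$ and a compact set $F$ define
\[
\Pi\mu(z)=\int\frac{\mu(dz')}{|z-z'|},\qquad \capa(F)=\sup\{\mu(F):\ \operatorname{supp}\mu\subset F,\ \Pi\mu\le1\text{ everywhere}\}.
\]
The capacity is monotone, subadditive, and at most the diameter. The cubes of $\cD_j$ are taken closed, and we write $\ell(Q)=2^{-j}$ for $Q\in\cD_j$. Put
\[
\mathsf c_j=\sum_{Q\in\cD_j}\capa(K\cap Q),\qquad\text{so that}\qquad \cI(K)=\sum_{j\ge0}2^{-j}\mathsf c_j,\qquad \mathsf c_j\le \mathsf c_{j+1}.
\]

Let $\cM(K)$ be the set of finite signed measures $\nu$ on $K$ such that $\Pi|\nu|$ is bounded. For these measures $\|\check G*\nu\|^2=\int\Gamma*\nu\,d\nu<\infty$, and we set
\[
X(\nu)=W(\check G*\nu),\qquad u(\nu)=X(\nu)+\int(v-\lambda Y)\,d\nu .
\]
The variable $u(\nu)$ is the limit in probability of the integrals against $\nu$ of space--time mollifications of $u$, so it is determined by $u$. The \emph{observation on $K$} is the family $(u(\nu))_{\nu\in\cM(K)}$. Its law on the product $\sigma$-algebra is denoted by $P^K_{\eps,\lambda,\alpha}$. The law of $(X(\nu))_{\nu\in\cM(K)}$ is $\gamma^K_\eps=P^K_{\eps,0,-1}$.

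A \emph{control} is a progressively measurable field $c$, supported in $[0,T]\times\T^3$, with $\|c\|<\infty$ almost surely. We write $W+c$ for the field $g\mapsto W(g)+\langle c,g\rangle$.

\begin{lemma}\label{lem:girsanov}
For every control $c$, the law of $W+c$ is absolutely continuous with respect to that of $W$. For each $a>0$, their total variation distance is at most $\PP(\|c\|>a)+a/2$.
\end{lemma}

\begin{proof}
Switch off $c$ when its accumulated $L^2$ norm reaches $a$. The resulting control agrees with $c$ on $\{\|c\|\le a\}$. By Girsanov's theorem, the noise shifted by it has relative entropy at most $a^2/2$. Pinsker's inequality gives the bound, and letting $a\to\infty$ gives absolute continuity.
\end{proof}

\section{Analysis of the nonlinear component on the observed set}

The nonlinear component $u-X=v-\lambda Y$ is too rough to be produced by a control. In this section we show that its restriction to $K$ can be produced by one when $\cI(K)<\infty$.

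\subsection{An adapted extension}

Put $\bar{\mathsf c}_j=\mathsf c_j+1$ and
\[
N_j(f)^2=\|\cL f\|^2+4^j\|\nabla f\|^2+16^j\|f\|^2 .
\]
The next lemma uses the smooth truncation of potentials due to Maz'ya; see \cite[Chapter~3]{AH}.

\begin{lemma}\label{lem:cutoff}
For each $j\ge0$ there is $\chi_j\in C_c^\infty((3t_1,T)\times\T^3)$ such that $\chi_j=1$ on $K$ and $N_j(\chi_j)^2\lesssim\bar{\mathsf c}_j$.
\end{lemma}

\begin{proof}
Let $\ell=2^{-j}$. For $Q\in\cD_j$ meeting $K$, let $F_Q$ be the closed $s$-neighborhood of $K\cap Q$, where $0<s\le\ell$. By weak compactness of measures and lower semicontinuity of $\mu\mapsto\Pi\mu(z)$, we have $\capa(F_Q)\to\capa(K\cap Q)$ as $s\to0$. Fix $s$ such that $\sum_Q\capa(F_Q)\le\bar{\mathsf c}_j$.

By Frostman's theorem for symmetric lower semicontinuous kernels \cite[Section~2]{Fuglede}, there is a measure $\mu_Q$ on $F_Q$ with $\Pi\mu_Q\ge1$ Lebesgue almost everywhere on $F_Q$ and $\Pi\mu_Q\le1$ on $\operatorname{supp}\mu_Q$. Comparing any point with a nearest point of the support gives $\Pi\mu_Q\le2$ everywhere. The mass $m_Q$ of $\mu_Q$ therefore satisfies $m_Q\le2\capa(F_Q)\le6\ell$.

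Let $0\le\phi_Q\le1$ be a smooth cutoff at scale $\ell$, equal to one on the $\ell$-neighborhood of $Q$ and supported in its $2\ell$-neighborhood $Q^+$. By \eqref{eq:kernels} and Minkowski's inequality,
\[
\|\Gamma*\mu_Q\|_{L^2(Q^+)}^2\lesssim m_Q^2\ell^3,\qquad \|\nabla\Gamma*\mu_Q\|_{L^2(Q^+)}^2\lesssim m_Q^2\ell .
\]
Also $\|\cL(\Gamma*\mu_Q)\|^2=\int\Gamma*\mu_Q\,d\mu_Q\lesssim m_Q$. Hence $N_j(\phi_Q\,\Gamma*\mu_Q)^2\lesssim m_Q+m_Q^2/\ell\lesssim m_Q$.

The sets $Q^+$ have bounded overlap. For a suitable constant $C$, the function $U=C\sum_Q\phi_Q\,\Gamma*\mu_Q$ thus satisfies $0\le U\lesssim1$, $N_j(U)^2\lesssim\bar{\mathsf c}_j$, and $U\ge1$ almost everywhere near $K$. After a mollification we may assume that $U$ is smooth and $U\ge1$ on $K$. Integration by parts and Plancherel's identity give
\[
\int|\nabla U|^4\lesssim\|U\|_\infty^2\|\nabla^2U\|^2\lesssim\|\cL U\|^2 .
\]
Take a smooth $\Phi$ with $\Phi(0)=0$ and $\Phi=1$ on $[1,\infty)$. Since
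\[
\cL\Phi(U)=\Phi'(U)(\cL U-U)+\Phi(U)-\eps\Phi''(U)|\nabla U|^2,
\]
we obtain $N_j(\Phi(U))^2\lesssim\bar{\mathsf c}_j$. Finally, multiply $\Phi(U)$ by a fixed smooth function of time which equals one on $K$ and is supported in $(3t_1,T)$.
\end{proof}

Let $\rho$ be a smooth probability density supported in $(0,t_1)\times(-\frac14,\frac14)^3$. Put $\rho_j(t,x)=2^{5j}\rho(4^jt,2^jx)$, $\psi_0=\rho_0$ and $\psi_j=\rho_j-\rho_{j-1}$ for $j\ge1$. For a continuous function $F$ on $\bS_2$ let $F_j=\psi_j*F$ and
\begin{equation}\label{eq:Cj}
\cC_jF=\cL(\chi_jF_j)=F_j\,\cL\chi_j-2\eps\nabla\chi_j\cdot\nabla F_j+\chi_j(\partial_t-\eps\Delta)F_j .
\end{equation}
The kernels $\psi_j$ are supported at positive times, so $\cC_jF$ is a control when $F$ is adapted. Since $G*\cC_jF=\chi_jF_j$ and $\chi_j=1$ on $K$,
\begin{equation}\label{eq:reproduce}
\Bigl\langle\sum_{j\le n}\cC_jF,\ \check G*\nu\Bigr\rangle=\int\rho_n*F\,d\nu,\qquad\nu\in\cM(K).
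\end{equation}
If the series $\cC F=\sum_j\cC_jF$ converges in $L^2$, it follows that $\langle\cC F,\check G*\nu\rangle=\int F\,d\nu$.

\begin{proposition}\label{prop:extension}
\begin{enumerate}
\item[(a)] If $\mathsf c_j\lesssim2^j$, then $\sum_j\|\cC_jF\|\lesssim\|F\|_{3/4}$ for every $F\in C^{3/4}(\bS_2)$.
\item[(b)] For all $0\le n\le n'$,
\[
\E\Bigl\|\sum_{j=n}^{n'}\cC_jY\Bigr\|^2\lesssim\sum_{j=n}^{n'}2^{-j}\bar{\mathsf c}_j .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Let $D_j$ denote any of the operators $1$, $2^{-j}\partial_{x_i}$ and $4^{-j}(\partial_t-\eps\Delta)$. By \eqref{eq:Cj} and Lemma~\ref{lem:cutoff}, $\cC_jF$ is a sum of five terms of the form $g\,D_jF_j$, where $g$ is deterministic and $\|g\|^2\lesssim\bar{\mathsf c}_j$.

For $j\ge1$ the kernel $D_j\psi_j$ has integral zero. Thus $|D_jF_j|\lesssim2^{-3j/4}\|F\|_{3/4}$, and under the assumption of (a) we get $\|\cC_jF\|\lesssim2^{-j/4}\|F\|_{3/4}$.

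For (b), the Fourier transform of $D_j\psi_j$ is bounded by a multiple of $m_j(\zeta)=\min(2^{-j}\langle\zeta\rangle,4^j\langle\zeta\rangle^{-2})$. For $j\le k$, the bound \eqref{eq:Yspec} gives
\[
\bigl|\E[(D_j\psi_j*Y)(z)\,(D_k\psi_k*Y)(z)]\bigr|\lesssim\int m_j(\zeta)\,2^{-k}\langle\zeta\rangle^{-5}\,d\zeta\lesssim2^{-k}.
\]
Consequently
\[
|\E\langle\cC_jY,\cC_kY\rangle|\lesssim2^{-(k-j)/2}\,(2^{-j}\bar{\mathsf c}_j)^{1/2}(2^{-k}\bar{\mathsf c}_k)^{1/2},
\]
and summing over $j$ and $k$ proves (b).
\end{proof}

\subsection{Equivalence with the Gaussian law}

Proposition~\ref{prop:extension} will give $P^K_{\eps,\lambda,\alpha}\ll\gamma^K_\eps$. For the converse we steer the remainder $v$ so that it cancels the large scales of $\lambda Y$.

\begin{lemma}\label{lem:steer}
Let $v^*$ be a smooth adapted field on $\bS_1$ and let $a>0$. There is an adapted field $\tilde v$ such that $\PP(\|\tilde v-v^*\|_{3/4}>a)<a$ and the law of
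\[
\Bigl(X(\nu)+\int(\tilde v-\lambda Y)\,d\nu\Bigr)_{\nu\in\cM(K)}
\]
is absolutely continuous with respect to $P^K_{\eps,\lambda,\alpha}$.
\end{lemma}

\begin{proof}
Put $\Theta=e^{3\lambda\Psi}$ and $\varphi^*=\Theta v^*-R\in C^{7/8}(\bS_1)$. For $k\ge1$ the field $\varphi^\sharp=\rho_k*\varphi^*$ is smooth and adapted for $t\ge5t_1/4$. As $k\to\infty$ it converges to $\varphi^*$ in $C^{3/4}(\bS_2)$. Fix $k$ so that
\[
\PP\bigl(\|\Theta^{-1}(R+\varphi^\sharp)-v^*\|_{3/4}>a/2\bigr)<a/2 .
\]
Let $\tau(t)$ be smooth, equal to zero for $t\le3t_1/2$ and to one for $t\ge2t_1$. Then $\bar\varphi=(1-\tau)\varphi+\tau\varphi^\sharp$ solves $\cL\bar\varphi=\cN(\bar\varphi)+g$, where
\[
g=(1-\tau)\cN(\varphi)-\cN(\bar\varphi)+\tau\cL\varphi^\sharp+\tau'(\varphi^\sharp-\varphi).
\]
The field $g$ is adapted, vanishes for $t\le3t_1/2$, and belongs to $\cX^{-1/2-\eta}$ for every $\eta>0$. Its spatial mollifications $g_l$ converge to it in these spaces.

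Let $\varphi_l$ solve \eqref{eq:phi} with $Z_0+g_l$ in place of $Z_0$ and with $\varphi_l(t_1)=\varphi(t_1)$. By Proposition~\ref{prop:JP}(i), $\varphi_l\to\bar\varphi$ in $C^{3/4}(\bS_1)$. Since $\bar\varphi=\varphi^\sharp$ on $\bS_2$, the field $\tilde v=\Theta^{-1}(R+\varphi_l)$ satisfies the first assertion for a large deterministic $l$.

Now consider the continuous control $c=\Theta^{-1}g_l$, and regard $u_\delta$ and $u$ as measurable functions of the noise. Convergence in probability is preserved by absolutely continuous changes of law. Hence $u_\delta(W+c)\to u(W+c)$ in probability, by Lemma~\ref{lem:girsanov}. On the other hand, $u_\delta(W+c)$ solves \eqref{eq:moll} with the additional forcing $c_\delta$, the spatial mollification of $c$. By Proposition~\ref{prop:JP}(i) and (ii), it converges to $X-\lambda Y+\tilde v$. Thus $X-\lambda Y+\tilde v=u(W+c)$. The same reasoning applies to the limits that define $u(\nu)$. The family in the statement is therefore the observation computed from the noise $W+c$, and Lemma~\ref{lem:girsanov} concludes the proof.
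\end{proof}

\begin{theorem}[Equivalence]\label{thm:equiv}
Let $K\subset(0,T)\times\T^3$ be compact with $\cI(K)<\infty$. For all $\eps>0$, $\lambda\ge0$ and $\alpha\in\R$, the laws $P^K_{\eps,\lambda,\alpha}$ and $\gamma^K_\eps$ are equivalent. In particular, neither $\lambda$ nor $\alpha$ can be estimated consistently from the observation on $K$.
\end{theorem}

\begin{proof}
The assumption implies $\mathsf c_j\lesssim2^j$. By Proposition~\ref{prop:extension}, $c=\cC v-\lambda\,\cC Y$ is a control. By \eqref{eq:reproduce}, $u(\nu)=(W+c)(\check G*\nu)$ for all $\nu\in\cM(K)$. Lemma~\ref{lem:girsanov} gives $P^K_{\eps,\lambda,\alpha}\ll\gamma^K_\eps$.

Conversely, apply Lemma~\ref{lem:steer} with $v^*=\lambda\rho_n*Y$ and $a=1/n$. We obtain a field $\tilde v_n$ and a law $P_n\ll P^K_{\eps,\lambda,\alpha}$. By \eqref{eq:reproduce}, $P_n$ is the law of $((W+c^{(n)})(\check G*\nu))_\nu$, where
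\[
c^{(n)}=\cC(\tilde v_n-\lambda\rho_n*Y)-\lambda\sum_{j>n}\cC_jY .
\]
Proposition~\ref{prop:extension} shows that $\|c^{(n)}\|\to0$ in probability. By Lemma~\ref{lem:girsanov}, $P_n\to\gamma^K_\eps$ in total variation. A null set of $P^K_{\eps,\lambda,\alpha}$ is null for every $P_n$, and hence for $\gamma^K_\eps$.
\end{proof}

\section{Parameter Estimation}

We first expand quartic variations built from general increments. We then show that every set with $\cI(K)=\infty$ carries enough increments to identify $(\eps,\lambda)$. The last two subsections treat a single spatial point.

\subsection{Quartic variations over several scales}

A \emph{test family} with constant $M$ consists of scales $0<r_j\le M$, $j\ge1$, with $r_{j+1}\le r_j/\sqrt2$, and of disjoint, nonempty, finite index sets $\cP_j$. To each $p\in\cP_j$ it attaches a point $z_p$ and a measure $\nu_p\in\cM(K)$ such that:
\begin{itemize}
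\item the points $z_p$, $p\in\cP_j$, are at mutual distances at least $r_j$;
\item $\nu_p$ has total mass zero and total variation at most $2$;
\item $\nu_p$ is supported within distance $Mr_j$ of $z_p$, and $\Pi|\nu_p|\le M/r_j$.
\end{itemize}
Constants may now depend on $M$. These conditions imply
\begin{equation}\label{eq:potential}
\Pi|\nu_p|(z)\lesssim(r_j+|z-z_p|)^{-1}.
\end{equation}
Put $n_j=\#\cP_j$ and $w_j=n_jr_j^2$. For $p\in\cP_j$ define the normalized increments
\[
u_p=r_j^{1/2}u(\nu_p),\qquad X_p=r_j^{1/2}X(\nu_p),\qquad Y_p=r_j^{-1/2}\int Y\,d\nu_p .
\]
By \eqref{eq:kernels}, \eqref{eq:Yspec} and hypercontractivity, every moment of $X_p$ and $Y_p$ is bounded uniformly in $p$. By \eqref{eq:decomp},
\begin{equation}\label{eq:increment}
|u_p-X_p+\lambda r_jY_p|\lesssim r_j^{5/4}\|v\|_{3/4}.
\end{equation}
Let $H_n(x;s)$ be the Hermite polynomials with variance $s$, so that $H_4(x;s)=x^4-6sx^2+3s^2$. Set
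\[
s_p=\E X_p^2,\qquad \kappa_p=\E[H_3(X_p;s_p)Y_p],
\]
\[
\cH_j=r_j\sum_{p\in\cP_j}H_4(u_p;s_p),\qquad \cG_j=r_j\sum_{p\in\cP_j}H_4(X_p;s_p).
\]
The numbers $s_p$ and $\kappa_p$ depend on the parameters only through $\eps$. The following estimates are proved in Appendix~A.

\begin{lemma}\label{lem:gauss}
Let $j\le k$, $p\in\cP_j$ and $q\in\cP_k$. Then
\begin{align}
|\E X_pX_q|&\lesssim(r_k/r_j)^{1/2}\bigl(1+|z_p-z_q|/r_j\bigr)^{-3},\label{eq:corr}\\
0\le\E\,\cG_j\cG_k&\lesssim(r_k/r_j)^{1/2}(w_jw_k)^{1/2},\label{eq:covG}\\
\E\Bigl|\sum_{p'\in\cP_j}\bigl(H_3(X_{p'};s_{p'})Y_{p'}-\kappa_{p'}\bigr)\Bigr|&\lesssim n_j^{99/100}.\label{eq:first}
\end{align}
\end{lemma}

\begin{proposition}\label{prop:expansion}
For every test family,
\[
\cH_j=\cG_j-4\lambda r_j^2\sum_{p\in\cP_j}\kappa_p+\cE_j,\qquad |\cE_j|\le(1+\lambda+\|v\|_{3/4})^4\,e_j,
\]
where $e_j\ge0$ does not depend on $\lambda$ or $\alpha$, and $\E e_j\lesssim r_j^{1/4}w_j+r_j^{1/50}w_j^{99/100}$.
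\end{proposition}

\begin{proof}
Use the identity
\[
H_4(x+y;s)=H_4(x;s)+4H_3(x;s)y+6H_2(x;s)y^2+4xy^3+y^4
\]
with $x=X_p$ and $y=u_p-X_p$. By \eqref{eq:increment}, the linear term contributes $-4\lambda r_j^2\sum_pH_3(X_p;s_p)Y_p$ to $\cH_j$, up to an error of order $n_jr_j^{9/4}$. The terms of higher degree in $y$ are of order $n_jr_j^3$. Here each error is bounded by $(1+\lambda+\|v\|_{3/4})^4$ times a function of $(X_p,Y_p)_p$ whose expectation has the stated order. Finally, \eqref{eq:first} replaces $H_3(X_p;s_p)Y_p$ by its mean at a cost of order $r_j^2n_j^{99/100}=r_j^{1/50}w_j^{99/100}$.
\end{proof}

Although $\nu_p$ changes sign, the coefficient $\kappa_p$ has a definite sign.

\begin{lemma}\label{lem:positive}
Let $p\in\cP_j$ and $U=\Gamma*\nu_p$. Then
\[
\kappa_p=r_j\int\bigl(18\eps\,U^2|\nabla U|^2+6U^4\bigr),\qquad \frac{\partial s_p}{\partial\eps}=-2r_j\int\bigl(|\nabla U|^2+\eps|\Delta U|^2\bigr).
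\]
\end{lemma}

\begin{proof}
We have $\int Y\,d\nu_p=\int(\check G*\nu_p)\wick{X^3}$, and the covariance of $X(\nu_p)$ with the field $X$ is $U$. Wick's formula and $\check G*\nu_p=\cL U$ give
\begin{equation}\label{eq:kappa}
\kappa_p=6r_j\int(\check G*\nu_p)\,U^3=6r_j\int U^3\,\cL U .
\end{equation}
The function $U$ is bounded, and $U,\partial_tU,\nabla^2U\in L^2$. We may therefore integrate by parts, which gives the first identity. The second follows by differentiating \eqref{eq:Gammahat} in $s_p=r_j\int\widehat\Gamma\,|\widehat\nu_p|^2$, where the integral is taken with the Plancherel measure.
\end{proof}

\subsection{Estimation on a general set}

\begin{lemma}\label{lem:select}
Assume $\cI(K)=\infty$, and let $\mathsf E\subset(0,\infty)$ be a compact interval. There is a test family with $\sum_jw_j=\infty$ such that $\kappa_p\gtrsim1$ and $-\partial_\eps s_p\gtrsim1$, uniformly in $p$ and $\eps\in\mathsf E$.
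\end{lemma}

\begin{proof}
\emph{Step 1: small capacities are almost additive.} Let $Q$ be a dyadic cube, and let $Q'$ range over its dyadic subcubes of a given side $\ell'$. We claim that
\begin{equation}\label{eq:additive}
\min\Bigl(\ell',\sum_{Q'}\capa(K\cap Q')\Bigr)\le82\capa(K\cap Q).
\end{equation}
Take a measure with potential at most one on each $K\cap Q'$. Multiply their sum, if necessary, by a constant less than one to reduce its mass to $\ell'$. At most $81$ of the cubes lie at distance less than $\ell'$ from a given point, and the others together contribute at most one to the potential there. The potential is thus at most $82$, which proves \eqref{eq:additive}.

\emph{Step 2: thick cubes.} Call $\cD_{8n}$ the $n$th generation. Give each cube the weight $\omega(Q)=\ell(Q)\capa(K\cap Q)\le\ell(Q)^2$. Call $Q$ \emph{thick} if $\capa(K\cap Q)\ge c_0\ell(Q)$, where $c_0=1/(82\cdot256)$.

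If $Q$ is not thick, \eqref{eq:additive} shows that its children have total weight at most $\frac{82}{256}\omega(Q)\le\frac12\omega(Q)$. If $Q$ is thick, their total weight is at most $256^3\ell(Q)^2\le B\omega(Q)$, where $B=256^3/c_0$.

Let $\Omega_n$ be the total weight of generations $0,\dots,n$, and let $\Omega_n'$ be the part carried by thick cubes. Since $\mathsf c_j$ is nondecreasing and $\cI(K)=\infty$, we have $\Omega_n\to\infty$. The preceding bounds give $\Omega_n\le\Omega_0+\frac12\Omega_n+B\Omega_n'$, that is,
\begin{equation}\label{eq:thick}
\Omega_n'\ge\frac{\Omega_n-2\Omega_0}{2B}.
\end{equation}

\emph{Step 3: thick ancestors.} Let $m$ be an integer to be fixed below, and choose $m'>m$ with $B^m2^{-(m'-m)}\le1/(4B)$. Call a cube of generation $n\ge m'$ \emph{bad} if none of its ancestors in generations $n-m',\dots,n-m-1$ is thick. Descending through these ancestors multiplies the total weight by at most $2^{-(m'-m)}$. The last $m$ steps multiply it by at most $B^m$. Hence the bad cubes of generations up to $n$ have total weight at most $\Omega_n/(4B)$.

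Call a cube of generation at least $m'$ \emph{good} if it is thick and not bad. By \eqref{eq:thick}, the good cubes have infinite total weight. In particular, $\sum_{Q\text{ good}}\ell(Q)^2=\infty$.

\emph{Step 4: the measures.} For each thick $Q$ choose a probability measure $\mu_Q$ on $K\cap Q$ with $\Pi\mu_Q\le2/(c_0\ell(Q))$. A good cube $Q$ of side $r$ has a thick ancestor $Q^*$ with $256^mr\le\ell(Q^*)\le256^{m'}r$. Put $\nu_Q=\mu_Q-\mu_{Q^*}$, and let $z_Q$ be the center of $Q$. Grouping the good cubes by size gives a test family with $\sum_jw_j=\infty$.

By \eqref{eq:kernels}, on $Q$ we have $\Gamma*\mu_Q\ge2c_1/r$ and $\Gamma*\mu_{Q^*}\le C\,256^{-m}/r$, with $c_1,C>0$ depending only on $\mathsf E$. Fix $m$ so that $C\,256^{-m}\le c_1$. Then $U=\Gamma*\nu_Q\ge c_1/r$ on $Q$. Lemma~\ref{lem:positive} and the embedding $H^1(\T^3)\subset L^6(\T^3)$, applied to $U(t)^2$, give
\[
\kappa_Q\gtrsim r\int\|U(t)\|_{L^{12}(\T^3)}^4\,dt\gtrsim r\cdot r^2\cdot r^{-4}\cdot r=1 .
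\]
By \eqref{eq:potential}, there is $M'$ such that $|U|\le c_1/(2r)$ at spatial distance $M'r$ from $z_Q$. Discard the finitely many scales with $M'r>1/2$. For $t$ in the time interval of $Q$, the spatial H\"older seminorm of order $1/2$ of $U(t)$ is then $\gtrsim r^{-3/2}$. By Morrey's inequality it is $\lesssim\|\Delta U(t)\|_{L^2(\T^3)}$. Hence $-\partial_\eps s_Q\gtrsim r\cdot r^2\cdot r^{-3}=1$.
\end{proof}

\begin{theorem}[Exact identification]\label{thm:ident}
Let $K\subset(0,T)\times\T^3$ be compact with $\cI(K)=\infty$, and let $\mathsf E\subset(0,\infty)$ be a compact interval. There is a measurable function of the observation which equals $(\eps,\lambda)$ almost surely under $P^K_{\eps,\lambda,\alpha}$, for all $\eps\in\mathsf E$, $\lambda\ge0$ and $\alpha\in\R$. Consequently, laws with different values of $(\eps,\lambda)$ are mutually singular.
\end{theorem}

\begin{proof}
Use the family of Lemma~\ref{lem:select}, and choose one index $p_j\in\cP_j$ for each $j$. By \eqref{eq:increment}, $\sum_j|u_{p_j}^2-X_{p_j}^2|<\infty$ almost surely. By \eqref{eq:corr}, $\sum_{j\le n}X_{p_j}^2$ has variance $O(n)$. Therefore
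\[
F_n(\eps')=\frac1n\sum_{j\le n}\bigl(u_{p_j}^2-s_{p_j}(\eps')\bigr)
\]
satisfies $F_{i^2}(\eps)\to0$ almost surely at the true value $\eps$. Since $F_n'\gtrsim1$ on $\mathsf E$, the minimizer of $|F_{i^2}|$ over $\mathsf E$ converges to $\eps$ almost surely.

With $\eps$ so determined, $s_p$ and $\kappa_p$ are known, and we can form
\[
\widetilde\lambda_n=-\sum_{j\le n}\cH_j\Big/\Bigl(4\sum_{j\le n}r_j^2\sum_{p\in\cP_j}\kappa_p\Bigr).
\]
The denominator is comparable to $\overline w_n=\sum_{j\le n}w_j$, which tends to infinity. By \eqref{eq:covG}, $\E(\sum_{j\le n}\cG_j)^2\lesssim\overline w_n$. Proposition~\ref{prop:expansion} gives $|\widetilde\lambda_n-\lambda|\le(1+\lambda+\|v\|_{3/4})^4\,\xi_n$, where
\[
\E\xi_n\lesssim\overline w_n^{-1/2}+\overline w_n^{-1}\sum_{j\le n}r_j^{1/4}w_j+\overline w_n^{-1/100}\longrightarrow0 .
\]
The right-hand side does not depend on the parameters. Along a subsequence on which it is summable, $\widetilde\lambda_n\to\lambda$ almost surely.
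\end{proof}

\begin{corollary}[Wiener criterion]\label{cor:wiener}
Let $\lambda>0$, and let $K\subset(0,T)\times\T^3$ be compact. Then $P^K_{\eps,\lambda,\alpha}$ is equivalent to $\gamma^K_\eps$ if $\cI(K)<\infty$, and singular with respect to it otherwise. The first case holds if $K$ has upper box dimension less than two. The second holds if $K$ has positive two-dimensional Hausdorff measure, and in particular if its projection on the time axis has positive Lebesgue measure.
\end{corollary}

\begin{proof}
The dichotomy combines Theorems~\ref{thm:equiv} and~\ref{thm:ident}. The term $2^{-j}\mathsf c_j$ is at most $4^{-j}$ times the number of cubes of $\cD_j$ meeting $K$, which gives the first condition.

Under the second condition, Frostman's lemma \cite[Chapter~8]{Mattila} provides a nonzero measure $\mu$ on $K$ giving mass at most $s^2$ to each ball of radius $s$. The restriction of $\mu$ to $Q$ has potential $\lesssim\ell(Q)$. Thus $\capa(K\cap Q)\gtrsim\mu(Q)/\ell(Q)$, and $2^{-j}\mathsf c_j\gtrsim\mu(K)$ for every $j$. For the last assertion, a set of diameter $s$ projects into a time interval of length $s^2$.
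\end{proof}

Every set of Hausdorff dimension greater than one has positive capacity, so the first case includes nontrivial observations. The second includes a sensor moving along any continuous path.

\begin{remark}[Initial conditions and the $\Phi^4_3$ measure]\label{rem:initial}
The Markov process defined by \eqref{eq:AC} is strong Feller \cite{HM}, and its transition laws have full support \cite{HS}. By the Doob--Khasminskii theorem, these laws at positive times are all equivalent. The Markov property at time $t_1$ then shows that the null sets of the observation do not depend on the initial condition. Theorems~\ref{thm:equiv} and~\ref{thm:ident} therefore also hold for $u(0)=0$ and for the stationary solution. Taking $K=\{t\}\times K_0$ in the stationary case gives the criterion for the restriction of the $\Phi^4_3$ measure to a compact set $K_0\subset\T^3$. The capacity is then comparable to the Newtonian one.
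\end{remark}

\subsection{Temporal estimator}

Let $K=[A_1,A_2]\times\{x_0\}$ with $0<A_1<A_2<T$. Put $L=A_2-A_1$ and $h_j=L2^{-j}$. For $1\le i\le2^j$, let $\mu_{j,i}$ be the uniform probability measure on $[A_1+(i-1)h_j,A_1+ih_j]\times\{x_0\}$. We observe the $N=2^J$ local averages
\begin{equation}\label{eq:data}
u(\mu_{J,1}),\dots,u(\mu_{J,N}).
\end{equation}
They replace the point values, which do not exist in dimension three, and they determine $u(\mu_{j,i})$ for all $j\le J$. For $q=2,4$ define the normalized power variations
\[
V^{(q)}_j=\frac{h_j^{q/4}}{2^j-1}\sum_{i=1}^{2^j-1}\bigl(u(\mu_{j,i+1})-u(\mu_{j,i})\bigr)^q .
\]

We need some universal constants. Let $\mathfrak h=\mathbf 1_{[1,2]}-\mathbf 1_{[0,1]}$, and write $|x|_2$ for the Euclidean norm. On $\R\times\R^3$ put
\[
U_*(t,x)=\frac1{8\pi|x|_2}\int\operatorname{erf}\Bigl(\frac{|x|_2}{2\sqrt{|t-s|}}\Bigr)\mathfrak h(s)\,ds,
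\]
and set
\[
s_*=\frac{2(2-\sqrt2)}{3\pi^{3/2}},\qquad \kappa_*=18\int_{\R\times\R^3}U_*^2|\nabla U_*|^2,\qquad \beta_*=\beta_0+2\sum_{k\ge1}2^{-k/2}\beta_k,
\]
where
\[
\beta_k=\sum_{i\in\mathbb Z}\varrho_{k,i}^4,\qquad \varrho_{k,i}=\frac{2^{3k/4}}{(4\pi)^{3/2}}\iint\frac{\mathfrak h(t)\,\mathfrak h(2^ks-i)}{|t-s|^{1/2}}\,dt\,ds .
\]
Our estimators are
\begin{equation}\label{eq:estimators}
\widehat\eps_N=\Bigl(\frac{s_*}{V_J^{(2)}}\Bigr)^{2/3},\qquad
\widehat\lambda_N=\frac{\widehat\eps_N^{\,9/2}}{4\kappa_*J}\sum_{j=1}^Jh_j^{-1/2}\Bigl(3\bigl(V_j^{(2)}\bigr)^2-V_j^{(4)}\Bigr).
\end{equation}

The measures $\mu_{j,i+1}-\mu_{j,i}$ form a test family with $r_j=h_j^{1/2}$, $n_j=2^j-1$ and $w_j=L(1-2^{-j})$. By stationarity, $s_p$ and $\kappa_p$ depend only on the scale, and we denote them by $s_j$ and $\kappa_j$. The next lemma is proved in Appendix~B.

\begin{lemma}\label{lem:line}
The constants $\kappa_*$ and $\beta_*$ are positive and finite. As $j\to\infty$,
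\[
s_j=s_*\eps^{-3/2}+O(r_j),\qquad \kappa_j=\kappa_*\eps^{-9/2}+O(j\,r_j).
\]
As $J\to\infty$, the sum $J^{-1/2}\sum_{j\le J}\cG_j/w_j$ converges in law to a centered Gaussian variable with variance $24\beta_*\eps^{-6}/L$.
\end{lemma}

\begin{theorem}[Central limit theorem at a single point]\label{thm:clt}
Let $\eps>0$, $\lambda\ge0$ and $\alpha\in\R$. As $N=2^J\to\infty$, we have $\widehat\eps_N-\eps=O_\PP(N^{-1/2})$ and
\[
\sqrt{\log_2N}\,\bigl(\widehat\lambda_N-\lambda\bigr)\xrightarrow{\ d\ }\mathrm N\Bigl(0,\ \frac{3\beta_*\eps^3}{2\kappa_*^2(A_2-A_1)}\Bigr).
\]
For fixed $\eps$ and $\alpha$, the convergence is uniform over $\lambda$ in bounded intervals.
\end{theorem}

\begin{proof}
By \eqref{eq:corr}, increments at the same scale with indices $i$ and $i'$ have covariance $O((1+|i-i'|)^{-3/2})$. Hence $n_j^{-1}\sum_pX_p^2$ has variance $O(r_j^2)$. Together with \eqref{eq:increment}, this gives
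\begin{equation}\label{eq:V2}
|V_j^{(2)}-s_j|\le(1+\lambda+\|v\|_{3/4})^2e_j',\qquad \E(e_j')^2\lesssim r_j^2,
\end{equation}
where $e_j'$ does not depend on $\lambda$ or $\alpha$. The claim on $\widehat\eps_N$ follows from Lemma~\ref{lem:line}.

Expanding $H_4$ yields the identity
\[
h_j^{-1/2}\Bigl(3\bigl(V_j^{(2)}\bigr)^2-V_j^{(4)}\Bigr)=-\frac{\cH_j}{w_j}+\frac3{r_j}\bigl(V_j^{(2)}-s_j\bigr)^2 .
\]
By \eqref{eq:V2}, the last terms are almost surely summable over $j$. So are the terms $\cE_j/w_j$ of Proposition~\ref{prop:expansion}, because $w_j\asymp1$. The differences $\kappa_j-\kappa_*\eps^{-9/2}$ are summable as well. Therefore
\[
\sum_{j=1}^Jh_j^{-1/2}\Bigl(3\bigl(V_j^{(2)}\bigr)^2-V_j^{(4)}\Bigr)=4\lambda\kappa_*\eps^{-9/2}J-\sum_{j=1}^J\frac{\cG_j}{w_j}+O_\PP(1).
\]
Inserting this in \eqref{eq:estimators} gives
\[
\sqrt J\,(\widehat\lambda_N-\lambda)=-\frac{\eps^{9/2}}{4\kappa_*}\,\frac1{\sqrt J}\sum_{j=1}^J\frac{\cG_j}{w_j}+O_\PP(J^{-1/2}),
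\]
and Lemma~\ref{lem:line} identifies the limit. The leading term does not depend on $\lambda$. The errors are uniform over bounded intervals, on which $\|v\|_{3/4}$ is tight by Proposition~\ref{prop:JP}(iii).
\end{proof}

\subsection{Optimality of the rate}

Fix $\eps$ and $\alpha$, and let $P^{(N)}_\lambda$ be the law of the data \eqref{eq:data}.

\begin{theorem}[Minimax lower bound]\label{thm:lower}
If $\lambda_N\ge0$ and $\lambda_N\sqrt{\log N}\to0$, then the total variation distance between $P^{(N)}_{\lambda_N}$ and $P^{(N)}_0$ tends to zero. Consequently, for every $\Lambda>0$ and every positive sequence $d_N=o((\log N)^{-1/2})$,
\[
\liminf_{N=2^J\to\infty}\ \inf_{\widetilde\lambda}\ \sup_{\lambda\in[0,\Lambda]}P^{(N)}_\lambda\bigl(|\widetilde\lambda-\lambda|\ge d_N\bigr)\ge\frac12,
\]
where the infimum is over all estimators based on \eqref{eq:data}.
\end{theorem}

\begin{proof}
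Write $h=h_J$ and $r=h^{1/2}$, with $J$ large. We first construct a control $c_N$ such that
\begin{equation}\label{eq:cN}
\E\|c_N\|^2\lesssim J,\qquad \langle c_N,\check G*\mu_{J,i}\rangle=\int Y\,d\mu_{J,i},\quad 1\le i\le N.
\end{equation}
Only $O(4^j)$ cubes of $\cD_j$ meet $K$, so $\mathsf c_j\lesssim2^j$. Let $k=\lceil J/2\rceil$ and $c'=\sum_{j\le k}\cC_jY$. By Proposition~\ref{prop:extension}(b), $\E\|c'\|^2\lesssim J$. By \eqref{eq:reproduce}, $c'$ reproduces the averages of $\rho_k*Y$. It remains to reproduce those of $\widetilde Y=Y-\rho_k*Y$, which satisfies $\E\widetilde Y(z)^2\lesssim r$ by \eqref{eq:Yspec}.

Divide the $i$th observation interval into the pieces
\[
I_{i,m}=[A_1+ih-2^{-m}h,\ A_1+ih-2^{-m-1}h],\qquad m\ge0 .
\]
Put $\ell_m=2^{-m/2}r$ and $y_{i,m}=\int_{I_{i,m}}\widetilde Y(t,x_0)\,dt$, so that $\E y_{i,m}^2\lesssim\ell_m^4r$. Rescaling a fixed bump function gives a smooth $\theta_{i,m}$, supported in $I_{i,m+1}\times\{|x-x_0|\le\ell_m\}$, with
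\[
\int\theta_{i,m}(t,x_0)\,dt=1,\qquad \|\cL\theta_{i,m}\|^2\lesssim\ell_m^{-3}.
\]
Let $c''=\sum_{i,m}y_{i,m}\cL\theta_{i,m}$. It is adapted, since $y_{i,m}$ is known when $I_{i,m+1}$ begins. Its terms are orthogonal in $L^2$, so
\[
\E\|c''\|^2\lesssim N\sum_{m\ge0}r\ell_m\lesssim Nr^2=L .
\]
Moreover $\langle c'',\check G*\mu_{J,i}\rangle=h^{-1}\sum_my_{i,m}=\int\widetilde Y\,d\mu_{J,i}$. Thus $c_N=c'+c''$ satisfies \eqref{eq:cN}.

Now indicate the dependence on $\lambda$ by a superscript, and put
\[
c=\cC(v^{\lambda_N}-v^0)-\lambda_Nc_N .
\]
Then $u^{\lambda_N}(\mu_{J,i})=u^0(\mu_{J,i})+\langle c,\check G*\mu_{J,i}\rangle$ for every $i$. By \eqref{eq:cN} and Propositions~\ref{prop:JP}(iii) and~\ref{prop:extension}(a), $\|c\|\to0$ in probability.

The field $u^0$ solves the linear equation $(\cL-\alpha-1)u^0=\dot W$. Adding $G*c$ to it amounts to shifting the noise on $[0,T]$ by the control $c-(\alpha+1)G*c$, whose norm is at most $(1+|\alpha+1|)\|c\|$. Lemma~\ref{lem:girsanov} gives the first assertion. The second follows by comparing the two parameters $0$ and $2d_N$.
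\end{proof}

\begin{remark}
On a time segment, the effect of $\lambda$ on the excess kurtosis at one scale has the same order as the sampling error at that scale. This is why $\widehat\lambda_N$ averages over all $\log_2N$ scales. Theorem~\ref{thm:lower} uses alternatives near $\lambda=0$. We do not prove a local lower bound at a fixed $\lambda>0$, and we do not claim that the variance in Theorem~\ref{thm:clt} is minimal. We also do not determine which sets with $\cI(K)=\infty$ identify $\alpha$.
\end{remark}

\section{Appendix: proofs of the Gaussian estimates}

\section*{Appendix A: proof of Lemma~\ref{lem:gauss}}

Write $\varrho_{pq}=\E X_pX_q$, $d=|z_p-z_q|$ and $\vartheta=r_k/r_j$. We repeatedly use that, for $D\ge1$, a ball of radius $Dr_j$ contains $O(D^5)$ of the points $z_p$ with $p\in\cP_j$.

\paragraph{Proof of \eqref{eq:corr}.} We have
\[
\varrho_{pq}=(r_jr_k)^{1/2}\iint\Gamma(z-z')\,\nu_p(dz)\nu_q(dz').
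\]
By \eqref{eq:potential}, the double integral is $O(1/r_j)$, which suffices when $d\le8Mr_j$. For larger $d$, both measures have mass zero, so we may replace $\Gamma(z-z')$ by its double increment about $(z_p,z_q)$. By \eqref{eq:kernels}, this increment is $O(r_jr_kd^{-3})$. Hence $|\varrho_{pq}|\lesssim\vartheta^{3/2}(r_j/d)^3$.

\paragraph{Proof of \eqref{eq:covG}.} We have $\E\,\cG_j\cG_k=24r_jr_k\sum_{p,q}\varrho_{pq}^4$. For fixed $q$, \eqref{eq:corr} gives $\sum_p\varrho_{pq}^4\lesssim\vartheta^2$.

Now fix $p$ and a ball $B$ of radius $r_j$. By \eqref{eq:corr} at scale $r_k$, the covariance matrix of $(X_q)_{q\in\cP_k,\,z_q\in B}$ has absolute row sums $O(\vartheta^{-2})$. Its operator norm is therefore $O(\vartheta^{-2})$, which implies $\sum_{z_q\in B}\varrho_{pq}^2\lesssim\vartheta^{-2}$. Bounding the other two factors by \eqref{eq:corr}, we get
\[
\sum_{z_q\in B}\varrho_{pq}^4\lesssim\vartheta^{-1}\bigl(1+\operatorname{dist}(z_p,B)/r_j\bigr)^{-6}.
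\]
Summing over a cover by such balls with bounded overlap gives $\sum_q\varrho_{pq}^4\lesssim\vartheta^{-1}$. Thus
\[
\sum_{p,q}\varrho_{pq}^4\lesssim\min(n_k\vartheta^2,\ n_j\vartheta^{-1})\le(n_jn_k\vartheta)^{1/2},
\]
which proves \eqref{eq:covG}.

\paragraph{Proof of \eqref{eq:first}.} Let $p,q\in\cP_j$, $r=r_j$ and $\xi_p=H_3(X_p;s_p)Y_p$. We show that
\begin{equation}\label{eq:decor}
|\Cov(\xi_p,\xi_q)|\lesssim(1+d/r)^{-1/10}.
\end{equation}
The moments of $\xi_p$ are bounded, so we may assume that $D=(d/r)^{1/5}$ satisfies $D\ge4M$ and $d\ge4Dr$.

Put $g_p=\check G*\nu_p$, so that $Y_p=r^{-1/2}\int g_p\wick{X^3}$. Let $Y_p'$ be the same integral restricted to $|z-z_p|\le Dr$, and let $\xi_p'=H_3(X_p;s_p)Y_p'$. Outside this ball, the zero mass of $\nu_p$ and \eqref{eq:kernels} give $|g_p(z)|\lesssim r|z-z_p|^{-4}$. The field $\wick{X^3}$ has covariance $6\Gamma^3\lesssim|z|^{-3}$. A dyadic shell of radius $s\ge Dr$ therefore contributes $O(r^{-1/2}\cdot rs^{-4}\cdot s^{7/2})$ to the $L^2(\PP)$ norm of $Y_p$. Summing over shells, and using H\"older's inequality and hypercontractivity, we obtain
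\[
\|\xi_p-\xi_p'\|_{L^2(\PP)}\lesssim D^{-1/2}.
\]

By Wick's formula, $\Cov(\xi_p',\xi_q')$ is a sum over pairings of twelve Gaussian factors. No pair lies inside one of the four Wick cubes, and at least one pair joins a factor of $\xi_p'$ to a factor of $\xi_q'$. Each such joining pair contributes $O(1/d)$. Every other pair contributes a value of $\Gamma*\nu_p$ or $\Gamma*\nu_q$, which is $O(1/r)$. The integral of $|g_p|$ over the ball is $O(D^2r^2)$, and the normalizations contribute $r^2$. Hence
\[
|\Cov(\xi_p',\xi_q')|\lesssim r^2\cdot D^4r^4\cdot r^{-5}d^{-1}=D^{-1}.
\]
This proves \eqref{eq:decor}.

For fixed $p$, the $i$th nearest of the points $z_q$ satisfies $1+d/r\gtrsim i^{1/5}$. By \eqref{eq:decor}, the variance of $\sum_p\xi_p$ is therefore $O(n_j^{2-1/50})$, and \eqref{eq:first} follows. \qed

\section*{Appendix B: proof of Lemma~\ref{lem:line}}

\paragraph{The variance $s_j$.} On $\R\times\R^3$ let
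\[
G_\infty(t,x)=\mathbf 1_{t>0}\frac{e^{-|x|_2^2/(4\eps t)}}{(4\pi\eps t)^{3/2}},\qquad \Gamma_\infty(t,x)=\frac12\int_{|t|}^\infty G_\infty(s,x)\,ds .
\]
These kernels satisfy the bounds \eqref{eq:kernels}. From the formulas for $G$ and $\Gamma$,
\begin{equation}\label{eq:compare}
|G-G_\infty|(z)\lesssim|z|^{-1},\qquad |\Gamma-\Gamma_\infty|(z)\lesssim1,\qquad |z|\le\tfrac14 .
\end{equation}
We have $\Gamma_\infty(t,0)=(4\pi\eps)^{-3/2}|t|^{-1/2}$ and
\[
\iint\frac{\mathfrak h(t)\mathfrak h(s)}{|t-s|^{1/2}}\,dt\,ds=\frac{16}3(2-\sqrt2).
\]
This gives $s_j=s_*\eps^{-3/2}+O(r_j)$.

\paragraph{The coefficient $\kappa_j$.} Let $r=r_j$ be small, and translate $\nu=\mu_{j,2}-\mu_{j,1}$ so that its support starts at the origin. Put $U=\Gamma*\nu$ and $g=\check G*\nu$, and define $U_\infty$ and $g_\infty$ in the same way. By \eqref{eq:potential}, $|U|$ and $|U_\infty|$ are $O((r+|z|)^{-1})$. The integrals of $|g|$ and $|g_\infty|$ over a ball of radius $s$ are $O(s^2)$. Hence the region $|z|>1/8$ contributes $O(1)$ to both $\int gU^3$ and $\int g_\infty U_\infty^3$. For $|z|\le1/8$, \eqref{eq:compare} gives
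\[
|gU^3-g_\infty U_\infty^3|\lesssim|g|\,(r+|z|)^{-2}+(r+|z|)^{-4},
\]
whose integral is $O(\log(1/r))$. By \eqref{eq:kappa} and integration by parts,
\[
\kappa_j=6r\int g_\infty U_\infty^3+O(jr)=18\eps r\int U_\infty^2|\nabla U_\infty|^2+O(jr).
\]
The boundary terms vanish, since $U_\infty=O(|z|^{-1})$ and $\nabla U_\infty=O(|z|^{-2})$ at infinity. Evaluating the integral that defines $\Gamma_\infty$ shows that
\[
U_\infty(t,x)=r^{-1}\eps^{-3/2}\,U_*\bigl(t/r^2,\ x/(r\sqrt\eps)\bigr).
\]
The main term therefore equals $\kappa_*\eps^{-9/2}$. In particular $\kappa_*$ is finite. It is positive because $U_*$ tends to zero at infinity and does not vanish identically.

\paragraph{The central limit theorem.} Fix $k\ge0$. Consider $p\in\cP_j$ and $q\in\cP_{j+k}$ such that the support of $\nu_q$ starts a time $ih_{j+k}$ after that of $\nu_p$. By \eqref{eq:compare}, $\E X_pX_q\to\eps^{-3/2}\varrho_{k,i}$ as $j\to\infty$. For fixed $i$, the number of such pairs is asymptotic to $n_j$. Dominated convergence, justified by \eqref{eq:corr}, gives
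\[
\frac{\E\,\cG_j\cG_{j+k}}{w_jw_{j+k}}=\frac{24\,r_jr_{j+k}}{w_jw_{j+k}}\sum_{p,q}(\E X_pX_q)^4\longrightarrow\frac{24\cdot2^{-k/2}\beta_k}{\eps^6L}.
\]
By \eqref{eq:covG}, these covariances are $O(2^{-k/4})$ uniformly in $j$. Hence $\beta_*<\infty$, and the variance of $J^{-1/2}\sum_{j\le J}\cG_j/w_j$ tends to $24\beta_*\eps^{-6}/L$. Also $\beta_*\ge\varrho_{0,0}^4=s_*^4>0$.

The variable $\cG_j/w_j$ is the fourfold Wiener integral of the symmetric kernel
\[
f_j=\frac{r_j}{w_j}\sum_{p\in\cP_j}\bigl(r_j^{1/2}\,\check G*\nu_p\bigr)^{\otimes4}.
\]
On a time segment, \eqref{eq:corr} shows that $\sum_{q\in\cP_j}|\varrho_{pq}|\lesssim1$ for $p\in\cP_j$. For $a=1,2,3$, the contractions therefore satisfy
\[
\|f_j\otimes_af_j\|^2=\frac{r_j^4}{w_j^4}\sum_{p,q,p',q'}\varrho_{pq}^a\,\varrho_{p'q'}^a\,\varrho_{pp'}^{4-a}\,\varrho_{qq'}^{4-a}\lesssim r_j^4n_j\lesssim r_j^2 .
\]
It follows that
\[
\|f_j\otimes_af_k\|^2=\langle f_j\otimes_{4-a}f_j,\ f_k\otimes_{4-a}f_k\rangle\lesssim r_jr_k .
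\]
All three contractions of $J^{-1/2}\sum_{j\le J}f_j$ with itself thus have norm $O(1/J)$. The theorem of Nualart and Peccati \cite{NP} states that a sequence in a fixed chaos is asymptotically normal if its variance converges to a positive limit and these contractions tend to zero. This completes the proof. \qed

\end{document}
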